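# Necessity of $L_2$ Differentiability in Generalized Linear Time Series Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. observations, $L_2$ differentiability is necessary and sufficient for the usual expansion of local asymptotic normality. We show that necessity extends to all models through a given stationary ergodic Markov chain if and only if the chain satisfies a Poincaré inequality. In that case a time series and its counterpart with i.i.d. random carriers have the same Gaussian limit experiments and the same rates of testing, for arbitrary alternatives. Geometric ergodicity does not suffice, and necessity fails for a generalized Pareto autoregression with log links.

**Subclass** MSC 62F12, 62M05, 60J05

## 1 Motivation

Since Le Cam (1970), $L_2$ differentiability has been the standard route to local asymptotic normality (LAN). For i.i.d. observations nothing is lost on this route: the LAN expansion with a sum of scores as central sequence implies $L_2$ differentiability; see Le Cam (1986, Sec. 17.3) and Le Cam and Yang (2000, Ch. 7, Prop. 3).

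Pupashenko, Ruckdeschel and Kohl (2015), henceforth PRK, give conditions for $L_2$ differentiability of generalized linear models (GLMs) with i.i.d. random carriers. They apply them to time series with generalized extreme value (GEVD) or generalized Pareto (GPD) errors, whose carriers are past observations. In effect, $n$ successive transitions are replaced by $n$ independent copies of one transition. We ask whether this replacement loses anything. *Can a time series be LAN although the corresponding random-carrier model is not $L_2$ differentiable?*

The answer depends on the clustering of rare events, the very feature that the series of PRK are designed to control. Suppose that the model behaves badly on a small set $A$ of carriers, and let $K$ be the stationary law. Independent carriers meet $A$ once $nK(A)$ is of order one. A series that visits $A$ in long clusters meets it much later, so its likelihood may never show the defect.

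We prove that this is the only obstruction. It is absent exactly when the lag-one autocorrelations of all functions of the state are bounded away from one. No assumption on the alternatives is needed.

For dependent data, sufficiency of $L_2$ differentiability is classical; see Roussas (1972), Swensen (1985) and Höpfner, Jacod and Ladelli (1990). Closest to our question are Greenwood and Shiryayev (1985) and Jacod and Shiryaev (2003, Ch. X), who characterize Gaussian limits of the whole likelihood process in time by random sums along the observed path. Fabian and Hannan (1987) and Hallin, van den Akker and Werker (2015) give related conditions for quadratic expansions. Such pathwise conditions do not imply $L_2$ differentiability, as Example 3.3 shows. Necessary conditions for central limit theorems are known for $\varphi$-mixing arrays (Samur, 1984) and for a fixed additive functional of an ergodic chain (Brown, Rosenthal and Zhou, 2026).

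We start from the limit law of the likelihood ratio at time $n$ alone, deduce deterministic conditions on a single transition, and determine the chains for which this deduction is valid. To our knowledge, these results are new.

Section 2 contains the setup, the comparison with independent carriers (Theorem 2.3) and the characterization (Theorem 2.5). Section 3 treats linear, Binomial, GEVD and GPD series. Proofs are collected in the appendix.

## 2 Main Results

Let $(X_i)_{i\ge0}$ be a stationary ergodic Markov chain on a standard Borel space $S$, with kernel $P$ and marginal law $K$. The transitions $Z_i=(X_{i-1},X_i)$ have law $J(dx,dy)=K(dx)P(x,dy)$. We write $K[\cdot]$ and $J[\cdot]$ for integrals and $\bar f(x)=\int f(x,y)P(x,dy)$. Unmarked sums run over $i=1,\dots,n$.

For another kernel $P'$, let $r(x,\cdot)$ be a jointly measurable density of the absolutely continuous part of $P'(x,\cdot)$ with respect to $P(x,\cdot)$. Put

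$$g=\sqrt r-1,\qquad s=1-\bar r,\qquad H=\overline{g^2}+s,\qquad \tilde g=g-\bar g .$$

Thus $s(x)$ is the singular mass, and $H(x)\in[0,2]$ is the squared $L_2$ distance between the root densities. Expanding $(1+g)^2$ gives $\bar g=-H/2$. We compare

$$L_n=\prod_{i=1}^n r(Z_i)\qquad\text{and}\qquad L_n^\circ=\prod_{i=1}^n r(Z_i^\circ),\quad Z_i^\circ\ \text{i.i.d. with law }J .$$

The first is the likelihood ratio of the series given $X_0$. The second belongs to the model with i.i.d. carriers of law $K$. Subscripts of $P'$ are inherited by $r,g,s,H$. All limits are taken under the null law.

A *model through $P$* is a family of kernels $P_\beta$, indexed by an open subset of $\mathbb R^p$, with $P_{\beta_0}=P$.

**Definition 2.1.** A *score* is a function $\Lambda\in L_2^p(J)$ with $\bar\Lambda=0$. Its Fisher information is $\mathcal I=J[\Lambda\Lambda^{\rm T}]$. The model is *$L_2$ differentiable* with derivative $\Lambda$ if the kernels $P_{\beta_0+h}$ satisfy

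$$J\big[(g_h-\tfrac12h^{\rm T}\Lambda)^2\big]+K[s_h]=o(|h|^2).\tag{2.1}$$

It is *LAN with score $\Lambda$* if, for every bounded sequence $t_n$, the kernels $P_{\beta_0+t_n/\sqrt n}$ satisfy

$$\log L_n=n^{-1/2}\sum t_n^{\rm T}\Lambda(Z_i)-\tfrac12t_n^{\rm T}\mathcal It_n+o_P(1).\tag{2.2}$$

Condition (2.1) is the one established in PRK (Thm. 2.3) for the carrier law $K$.

A *GLM series* with error model $\{Q_\vartheta:\vartheta\in\Theta\}$ has state $X_i=(Y_i,\dots,Y_{i-m+1})$ and transitions

$$Y_i\mid X_{i-1}=x\ \sim\ Q_{\ell(z_0(x)+z(x)\beta)} .\tag{2.3}$$

Here $z_0$ is an offset, $z$ is a matrix of regressors, and $\ell$ is a continuously differentiable link from some Euclidean space to $\Theta$. We assume that $Q_{\ell(\cdot)}$ is not constant.

The following is the classical result mentioned in Section 1.

**Proposition 2.2.** *Condition (2.1) implies (2.2).*

The converse will depend on the Poincaré inequality

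**(P)** There is $\gamma\in(0,1]$ such that $\operatorname{Cov}(f(X_0),f(X_1))\le(1-\gamma)\operatorname{Var}f(X_0)$ for all $f\in L_2(K)$.

It requires neither reversibility nor aperiodicity.

### 2.1 Comparison with Random Carriers

**Theorem 2.3.** *Assume (P).*

*(a) For each $n$, let $P_{n,1},\dots,P_{n,q}$ be arbitrary kernels, and put $g_n=(g_{n,1},\dots,g_{n,q})^{\rm T}$. For a positive semidefinite matrix $\Gamma$, the following are equivalent.*

- *(i) $(\log L_{n,j})_{j\le q}$ converges in law to $\mathcal N\big(-\tfrac12(\Gamma_{jj})_{j\le q},\Gamma\big)$.*
- *(ii) $(\log L^\circ_{n,j})_{j\le q}$ converges to the same law.*
- *(iii) For all $\varepsilon>0$ and $j\le q$,*
$$4nJ[g_ng_n^{\rm T}]\to\Gamma,\qquad nJ\big[|g_n|^2\mathbf 1_{\{|g_n|>\varepsilon\}}\big]\to0,\qquad nK[s_{n,j}]\to0 .$$

*If they hold, then*

$$\log L_{n,j}=2\sum\tilde g_{n,j}(Z_i)-\tfrac12\Gamma_{jj}+o_P(1).\tag{2.4}$$

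*(b) For arbitrary kernels $P_n$, we have $L_n\to0$ in probability if and only if $nK[H_n]\to\infty$. The same is true of $L_n^\circ$.*

**Remark 2.4.** The equivalence of (ii) and (iii) is classical; see Oosterhoff and van Zwet (1979) and Le Cam (1986). The main new implication is (i) $\Rightarrow$ (iii). The alternatives may be transient or partly singular, and no rate is prescribed. So under (P), the local experiments of a series converge to a Gaussian shift, at whatever rate, exactly when those with i.i.d. carriers do, and the information matrices agree. By (b), the two settings admit consistent tests against the same sequences of alternatives, also in irregular models.

### 2.2 Necessity of $L_2$ Differentiability

The persistence of rare events is measured by

$$\chi=\lim_{\delta\downarrow0}\ \sup\big\{\Pr(X_1\in A\mid X_0\in A):\ 0<K(A)\le\delta\big\},\qquad\sup\emptyset=0 .$$

**Theorem 2.5.** *For a stationary ergodic chain, the following are equivalent.*

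- *(a) Condition (P) holds.*
- *(b) $\chi<1$.*
- *(c) Every model through $P$ that is LAN with a score $\Lambda$ is $L_2$ differentiable with derivative $\Lambda$.*
- *(d) For all kernels $P_n$ and all $\sigma\ge0$, $\log L_n$ converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$ if and only if $\log L_n^\circ$ does.*
- *(e) For all kernels $P_n$, $L_n\to0$ in probability if and only if $L_n^\circ\to0$ in probability.*

*Suppose that these conditions fail. Then for every $L_2$ differentiable model through $P$ there is a second model through $P$ that is LAN with the same score but satisfies*

$$\limsup_{h\to0}K[H_h]/|h|^2=\infty .\tag{2.5}$$

*In particular, it is not $L_2$ differentiable. If the first model is a GLM series, the second can be taken to be a GLM series with the same error model and one more linear predictor.*

**Remark 2.6.** The equivalence of (a) and (b) comes from Miclo (2015) and Wang (2014). It can be read as saying that no family of rare events has extremal index zero. Indeed, put $\mu=nK(A)$. Under (P), Lemma A.1(a) and the second moment method show that $A$ is visited within $n$ steps with probability at least $\mu/(\mu+25\gamma^{-2})$. Without (P), Appendix A.4 gives sets for which this probability tends to $0$ while $\mu\to\infty$.

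For GLMs, the form of the central sequence need not be assumed. Let the error model be $L_2$ differentiable with derivative $\Lambda^{\mathcal Q}_\vartheta$. By the chain rule (PRK, Lem. A.1), model (2.3) is $L_2$ differentiable for each fixed $x$. Its derivative is $\Lambda=z(x)^{\rm T}\dot\ell(\theta)^{\rm T}\Lambda^{\mathcal Q}_{\ell(\theta)}$, where $\theta=z_0(x)+z(x)\beta_0$.

**Corollary 2.7.** *Let such a series satisfy (P) and have finite Fisher information $\mathcal I$. Then (2.1) holds if and only if, whenever $t_n\to t$, the log-likelihood ratio at $\beta_0+t_n/\sqrt n$ converges in law to $\mathcal N(-\tfrac12t^{\rm T}\mathcal It,\ t^{\rm T}\mathcal It)$.*

## 3 Examples

**Example 3.1 (Linear autoregression).** Geometric ergodicity does not imply an $L_2$ spectral gap (Häggström, 2005; Kontoyiannis and Meyn, 2012). Here is a linear series for which even (P) fails.

Let $Y_i=\beta Y_{i-1}+U_i+2^{N_i^2}$ with $\beta_0=1/2$, where $(U_i)$ and $(N_i)$ are independent i.i.d. sequences. The $U_i$ have a smooth density supported in $[0,1]$, with finite Fisher information of location. The $N_i$ are unbounded positive integers with $\operatorname E4^{N_1^2}<\infty$. This model is $L_2$ differentiable (PRK, Ex. 3.1).

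Since the error density has bounded variation, $\|P^n(y,\cdot)-P^n(y',\cdot)\|_{\rm TV}\le C2^{-n}|y-y'|$. So the chain is geometrically ergodic.

Put $A_j=(2^{(j-1)^2+1}+2,\infty)$ and $q_j=\Pr(N_1\ge j)$. The chain can enter $A_j$ only when $N_i\ge j$, so $J(A_j^c\times A_j)\le q_j$. After each such innovation it spends at least $2j-3$ steps in $A_j$. Hence $K(A_j)\ge1-(1-q_j)^{2j-3}\sim2jq_j$, and $\chi=1$. By Theorem 2.5, some GLM series through this chain is LAN without being $L_2$ differentiable.

**Example 3.2 (Binomial and GEVD series).** An ergodic Binomial series has a finite state space, so $\chi=0$.

Now take ${\rm GEVD}(0,\sigma,\xi)$ errors. Let offset and regressors depend on the last $m$ observations only through their positive parts, for instance through $\log^+Y_{i-j}$. Every error law gives mass $e^{-1}$ to $(-\infty,0]$. After $m$ nonpositive observations, the next $m$ have a fixed joint law $\nu$. Thus $P^{2m}(x,\cdot)\ge e^{-m}\nu$, and the chain is uniformly ergodic.

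By interpolation between $L_1$ and $L_\infty$, some $P^N$ has norm at most $1/2$ on the centered functions in $L_2(K)$. For such $f$,

$$K[f^2]\le \operatorname E(f(X_N)-f(X_0))^2\le N^2\operatorname E(f(X_1)-f(X_0))^2 .$$

This is (P) with $\gamma=1/(2N^2)$. So for these series (2.1) and (2.2) are equivalent, whatever the link and the coefficients.

**Example 3.3 (GPD series with componentwise log link).** For GPD errors the equivalence fails. Fix $a\in(1,3)$, and let $\gamma_E$ be Euler's constant. Given $w=\log^+Y_{i-1}$, let $Y_i\sim{\rm GPD}(0,\sigma,\xi)$ with

$$\log\sigma=w+\gamma_E-\frac{a\pi^2}{12(1+w)},\qquad \log\xi=\beta_1+\beta_2w+\beta_3w^2,\qquad\beta_0=(0,-1,0)^{\rm T}.$$

The scale is persistent, large observations dampen the shape, and $\beta_3$ measures a quadratic effect. Appendix A.6 proves the following.

1. The chain has a stationary ergodic version.
2. The model is LAN at $\beta_0$, with the chain rule score and a finite, positive definite Fisher information.
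3. For every $b>a-1$ there is $c_b>0$ such that $K[H_{(0,0,u)}]\ge c_bu^b$ for all small $u>0$.

Taking $b<2$ shows that the model is not $L_2$ differentiable. The discrepancy is large. With i.i.d. carriers, $\beta_3=n^{-\lambda}$ can be detected consistently for every $0<\lambda<1/(a-1)$, and this bound tends to infinity as $a\downarrow1$. From the series itself, no $\beta_3=o(n^{-1/2})$ can be detected.

**Example 3.4 (Infinite memory).** Let the $Y_i$ be i.i.d. and nondegenerate at $\beta_0$. For finite order $m$, the chain is uniformly ergodic, so (P) holds. If the state is the entire past, the moving sum of $j$ terms $\varphi(Y_i)$, with $\varphi$ bounded and not a.s. constant, has lag-one autocorrelation $1-1/j$. So (P) fails. For models with infinite memory, $L_2$ differentiability is therefore not necessary even at a point of independence.

## Appendix A Proofs

Call $f_n\in L_2^q(J)$ a *Lindeberg sequence* if $nJ[|f_n|^2]$ is bounded and $nJ[|f_n|^2\mathbf 1_{\{|f_n|>\varepsilon\}}]\to0$ for all $\varepsilon>0$. This property can be checked coordinatewise and is preserved under sums. It holds for $\Lambda/\sqrt n$, and whenever $nJ[|f_n|^2]\to0$.

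If $g_n$ is a Lindeberg sequence, then $\max_{i\le n}|g_n(Z_i)|=o_P(1)$ and $\sum g_n^2(Z_i)=O_P(1)$. Expanding $2\log(1+g_n)$ gives

$$\log L_n=2\sum\tilde g_n(Z_i)-\sum H_n(X_{i-1})-\sum g_n^2(Z_i)+o_P(1).\tag{A.1}$$

Let $\mathcal F_i=\sigma(X_0,\dots,X_i)$. All limit statements below also hold along subsequences.

### A.1 Proof of Proposition 2.2

Put $\lambda_n=t_n^{\rm T}\Lambda/(2\sqrt n)$. By (2.1), $nJ[(g_n-\lambda_n)^2]+nK[s_n]\to0$. Hence $g_n$ is a Lindeberg sequence, and the martingale $\sum(\tilde g_n-\lambda_n)(Z_i)$ tends to $0$ in $L_2$. By Cauchy–Schwarz, $nJ[|g_n^2-\lambda_n^2|]\to0$. The ergodic theorem now shows that each of the last two sums in (A.1) equals $\frac14t_n^{\rm T}\mathcal It_n+o_P(1)$. ∎

### A.2 Consequences of the Poincaré inequality

Part (a) of the first lemma uses the martingale method of Gordin and Lifšic (1978); compare Chatterjee (2025) for finite chains.

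**Lemma A.1.** *Assume (P), and put $C=25\gamma^{-2}$.*

- *(a) $\operatorname{Var}\sum f(Z_i)\le CnJ[f^2]$ for all $f\in L_2(J)$.*
- *(b) $\|N^{-1}\sum_{j=0}^{N-1}P^jv\|\le2\|v\|/(N\gamma)$ for all centered $v\in L_2(K)$.*
- *(c) Let $f_n:S\to[0,2]$, $T_n=\sum f_n(X_{i-1})$ and $\mu_n=nK[f_n]$. If $T_n\to0$ in probability, then $\mu_n\to0$. If $\mu_n\to\infty$, then $T_n\to\infty$ in probability.*
- *(d) Let $f_n$ be a Lindeberg sequence with $nJ[f_nf_n^{\rm T}]\to\Sigma$. Then $\sum f_nf_n^{\rm T}(Z_i)$ and $\sum\overline{f_nf_n^{\rm T}}(X_{i-1})$ tend to $\Sigma$ in probability. If also $\bar f_n=0$, then $\sum f_n(Z_i)$ converges in law to $\mathcal N(0,\Sigma)$.*

*Proof.* On centered functions, (P) reads $\langle v,(I-P)v\rangle\ge\gamma\|v\|^2$. By the Lax–Milgram theorem, $I-P$ has an inverse of norm at most $1/\gamma$ on this space. The identity $\sum_{j=0}^{N-1}P^j=(I-P^N)(I-P)^{-1}$ gives (b).

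For (a), assume $J[f]=0$. Put $u=(I-P)^{-1}\bar f$ and $f^*(x,y)=f(x,y)+u(y)-u(x)$. Then $\overline{f^*}=0$ and $\|f^*\|\le3\|f\|/\gamma$. So

$$\sum f(Z_i)=\sum f^*(Z_i)+u(X_0)-u(X_n)$$

has $L_2$ norm at most $(3\sqrt n+2)\|f\|/\gamma$.

In (c), $\operatorname{Var}T_n\le2C\mu_n$ by (a). The second claim follows from Chebyshev's inequality. The first follows from the Paley–Zygmund bound

$$\Pr(T_n\ge\mu_n/2)\ge\frac{\mu_n}{4(\mu_n+2C)}.$$

For (d), split an entry of $f_nf_n^{\rm T}$ as $F_n'+F_n''$, according to whether $|f_n|\le\varepsilon$ or not. Then $nJ[(F_n')^2]\le\varepsilon^2nJ[|f_n|^2]$ and $nJ[|F_n''|]\to0$. By Jensen's inequality, the same bounds hold for the conditional means. Apply (a) to the first part, let $n\to\infty$, and then let $\varepsilon\to0$. This proves both laws of large numbers. The last claim is the martingale central limit theorem (Hall and Heyde, 1980, Cor. 3.1). ∎

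The second lemma is a variant of Bernstein's blocking. Since the chain need not be mixing, we average over the position of a block.

**Lemma A.2.** *Assume (P) and $K[H_n]\to0$. Fix $k\ge1$, and put $l=\lfloor n/k\rfloor$ and $B_n=\prod_{i=1}^lr_n(Z_i)$. Every subsequence has a further subsequence along which $B_n$ converges in law to some $B$, and $L_n$ converges in law to a product of $k$ independent copies of $B$.*

*Proof.* Write $B_n(a)=\prod_{a<i\le a+l}r_n(Z_i)$. All products of consecutive factors have mean at most $1$, so they are tight in $[0,\infty)$. Each single factor tends to $1$ in probability, since $J[g_n^2]\to0$. Therefore

$$L_n=\prod_{j=0}^{k-1}B_n(jl)+o_P(1).$$

The blocks are identically distributed, and it remains to show that they are asymptotically independent.

Let $\varphi$ be Lipschitz with $|\varphi|\le1$. Let $a=a_n$, and let $U_n$ be $\mathcal F_a$-measurable with $|U_n|\le1$. For fixed $j$, the products $B_n(a+j)$ and $B_n(a)$ differ only by $j$ factors at each end. Hence $\varphi(B_n(a+j))-\varphi(B_n(a))\to0$ in $L_1$.

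Put $v_n(x)=\operatorname E[\varphi(B_n)\mid X_0=x]-\operatorname E\varphi(B_n)$. For fixed $N$, averaging over $j<N$ and using the Markov property gives

$$\operatorname{Cov}\big(U_n,\varphi(B_n(a))\big)=\operatorname E\Big[U_n\,\frac1N\sum_{j=0}^{N-1}P^jv_n(X_a)\Big]+o(1).$$

By Lemma A.1(b), the expectation is at most $2/(N\gamma)$ in absolute value. As $N$ is arbitrary, the covariance tends to $0$. Take for $U_n$ a product of bounded Lipschitz functions of the preceding blocks, and use induction on the number of blocks. ∎

### A.3 Proof of Theorem 2.3

The sequence $(Z_i^\circ)$ is a Markov chain on $S\times S$ that satisfies (P) with $\gamma=1$. For the alternatives $K(dx)P_n(x,dy)$, its likelihood ratio is $L_n^\circ$, and the integrals in (iii) and (b) are unchanged. So it suffices to prove the assertions about $L_n$.

**Part (b).** Since $\overline{\sqrt{r_n}}=1-H_n/2\le e^{-H_n/2}$, successive conditioning gives

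$$\operatorname E\Big[\sqrt{L_n}\,\exp\Big(\tfrac12\sum H_n(X_{i-1})\Big)\Big]\le1 .$$

If $nK[H_n]\to\infty$, the exponent tends to infinity in probability by Lemma A.1(c). So $L_n\to0$ in probability.

Conversely, let $nK[H_n]\le D$ along a subsequence. With $l=\lfloor n/k\rfloor$, the decomposition $g_n=\tilde g_n-H_n/2$ yields

$$\operatorname E\sum_{i\le l}g_n^2(Z_i)\le\frac Dk,\qquad \operatorname E\Big|\sum_{i\le l}g_n(Z_i)\Big|\le\sqrt{\frac Dk}+\frac D{2k}.$$

Fix $k$ so large that, with probability at least $1/2$, the first sum is at most $1/4$ and the second is at most $1$ in absolute value. On this event $B_n\ge e^{-3}$, because $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. By Lemma A.2, some subsequential limit in law of $L_n$ is positive with probability at least $2^{-k}$.

**Part (a), (iii) $\Rightarrow$ (i) and (2.4).** For one coordinate and $\varepsilon\in(0,1)$, put

$$e_n=s_n+\overline{g_n^2\mathbf 1_{\{|g_n|>\varepsilon\}}}\ \le\ H_n\ \le\ 2 .\tag{A.2}$$

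Then $H_n\le\varepsilon^2+e_n$, so $H_n^2\le\varepsilon^2H_n+2e_n$. Thus (iii) implies

$$nJ[(\tilde g_n-g_n)^2]=\tfrac14nK[H_n^2]\to0 .\tag{A.3}$$

Hence the vector $2\tilde g_n$ is a Lindeberg sequence with limit matrix $\Gamma$. By Lemma A.1(d), its sum converges in law to $\mathcal N(0,\Gamma)$. By the same lemma and $nK[s_{n,j}]\to0$, each of the last two sums in (A.1) tends to $\Gamma_{jj}/4$. This proves (2.4) and (i).

**Part (a), (i) $\Rightarrow$ (iii).** Consider one coordinate, with limit variance $\sigma^2$. By part (b), applied to subsequences, $nK[H_n]$ is bounded. Fix $\varepsilon\in(0,1)$. We show in three steps that $nK[e_n]\to0$, with $e_n$ from (A.2).

*Step 1: the law of a block.* Fix $k$, and let $B$ be a limit from Lemma A.2. A product of $k$ independent copies of $B$ is lognormal. So $B>0$ almost surely. Taking the continuous $k$-th root of the characteristic function gives

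$$\log B\sim\mathcal N\big(-\sigma^2/(2k),\ \sigma^2/k\big).$$

Therefore the whole sequence $B_n$ converges in law to $B$. Since $\operatorname EB_n\le1=\operatorname EB$, Fatou's lemma gives $\operatorname EB_n\to1$, and the $B_n$ are uniformly integrable.

Put $\delta=\varepsilon/8$, $\psi(u)=(|u-1|-\delta/2)^+$ and $\eta_k=\operatorname E\psi(B)$. Then $\operatorname E\psi(B_n)\to\eta_k$. Moreover $\psi(u)\le(2/\delta)^3(u-1)^4$ and $\operatorname E(B-1)^4=O(k^{-2})$. Hence

$$k\eta_k\to0\qquad(k\to\infty).\tag{A.4}$$

*Step 2: stopping within a block.* The process $M_i=\prod_{j\le i}r_n(Z_j)$ is a supermartingale with $M_0=1$ and $M_l=B_n$. Let

$$\tau=l\wedge\min\{i:|M_i-1|>\delta\}.$$

The variable $M_\tau-\operatorname E[M_l\mid\mathcal F_\tau]$ is nonnegative and has mean at most $1-\operatorname EB_n\to0$. As $\psi$ is convex and 1-Lipschitz, Jensen's inequality gives the first of the bounds

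$$\limsup_n\operatorname E\psi(M_\tau)\le\eta_k,\qquad\limsup_n\Pr(\tau<l)\le2\eta_k/\delta .\tag{A.5}$$

The second follows because $\psi(M_\tau)\ge\delta/2$ on $\{\tau<l\}$.

Suppose that $i\le\tau$ and that $g=g_n(Z_i)$ satisfies $|g|>\varepsilon$. With $r=(1+g)^2$, we have $|r-1|\ge\max(|g|,g^2)$, and in particular $|r-1|>8\delta$. Since $|M_{i-1}-1|\le\delta$,

$$|M_i-1|\ge(1-\delta)|r-1|-\delta\ge\tfrac34|r-1|>\delta .$$

Thus $i=\tau$ and $\psi(M_\tau)\ge g^2/2$. We have shown that

$$\sum_{i\le\tau}\big(g_n^2\mathbf 1_{\{|g_n|>\varepsilon\}}\big)(Z_i)\le2\psi(M_\tau).$$

The singular parts satisfy

$$(1-\delta)\operatorname E\sum_{i\le\tau}s_n(X_{i-1})\le\operatorname E\sum_{i\le l}M_{i-1}s_n(X_{i-1})=1-\operatorname EB_n\to0 .$$

As $\{i\le\tau\}\in\mathcal F_{i-1}$, these two estimates and (A.5) yield

$$\limsup_n\operatorname E\sum_{i\le\tau}e_n(X_{i-1})\le2\eta_k .\tag{A.6}$$

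*Step 3: from the path to the integral.* By stationarity, (A.5) and (A.6) hold for each of the $k$ blocks, with the product restarted at $1$. If no block stops early, the $k$ stopped sums add up to $\sum_{i\le kl}e_n(X_{i-1})$. The remaining terms have total mean at most $kK[H_n]\to0$. So for every $\rho>0$,

$$\limsup_n\Pr\Big(\sum e_n(X_{i-1})>\rho\Big)\le2k\eta_k\Big(\frac1\delta+\frac1\rho\Big).$$

By (A.4), $\sum e_n(X_{i-1})\to0$ in probability. Lemma A.1(c) gives $nK[e_n]\to0$.

Applied to every coordinate, this proves the last two conditions in (iii). The matrices $4nJ[g_ng_n^{\rm T}]$ are bounded. Along any subsequence on which they converge, the implication (iii) $\Rightarrow$ (i) identifies their limit as $\Gamma$. ∎

### A.4 Proof of Theorem 2.5

**(a) $\Leftrightarrow$ (b).** Applying (P) to $\mathbf 1_A$ gives $\Pr(X_1\in A\mid X_0\in A)\le1-\gamma(1-K(A))$. Hence $\chi\le1-\gamma$.

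For the converse we use Wang (2014, Thm. 2.1). It states that if a symmetric ergodic Markov operator $\hat P$ on $L_2(K)$ has no spectral gap at $1$, then for all $N\ge2$ and $\varepsilon>0$ there are $N$ disjoint sets $A$ of positive measure, each satisfying $K[\mathbf 1_A\hat P\mathbf 1_{A^c}]\le\varepsilon K(A)$.

Take $\hat P=(P+P^*)/2$, for which the spectral gap is condition (P). This operator is ergodic, since $\hat Pf=f$ implies $f(X_0)=f(X_1)$ almost surely. By stationarity,

$$K[\mathbf 1_A\hat P\mathbf 1_{A^c}]=J(A\times A^c)=J(A^c\times A).$$

One of $N$ disjoint sets has measure at most $1/N$. So $\chi=1$ if (P) fails.

**(a) $\Rightarrow$ (d), (e).** These are contained in Theorem 2.3.

**(a) $\Rightarrow$ (c).** Assume (2.2), and let $t_n\to t$. By Lemma A.1(d), condition (i) of Theorem 2.3 holds with $\Gamma=t^{\rm T}\mathcal It$. So we have (iii), (2.4) and (A.3).

Put $f_n=2\tilde g_n-t_n^{\rm T}\Lambda/\sqrt n$. This is a Lindeberg sequence with $\bar f_n=0$. Comparing (2.2) with (2.4) gives $\sum f_n(Z_i)=o_P(1)$. By Lemma A.1(d), every limit point of $nJ[f_n^2]$ must be zero. Together with (A.3) and (iii), this yields

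$$nJ\Big[\Big(g_n-\frac{t_n^{\rm T}\Lambda}{2\sqrt n}\Big)^2\Big]+nK[s_n]\to0 .\tag{A.7}$$

Now let $0\ne h_j\to0$ and $n_j=\lceil|h_j|^{-2}\rceil$. Along a subsequence, the $n_j$ increase strictly and $t_{n_j}=\sqrt{n_j}\,h_j$ converges to a unit vector $t$. Put $t_n=t$ for all other $n$. Then (A.7) gives (2.1) along this subsequence. As the sequence $(h_j)$ was arbitrary, (2.1) holds.

**Construction when (b) fails.** Choose sets $A_j$ with

$$0<a_j:=K(A_j)\le2^{-j},\qquad\phi_j:=J(A_j^c\times A_j)\le4^{-j}a_j .$$

Put $n_j=\lceil2^j/a_j\rceil$, so that $n_j\phi_j\le2^{1-j}$. Let $w(x)=\sup\{\sqrt{n_j}:x\in A_j\}$. By the Borel–Cantelli lemma, $w$ is finite $K$-almost everywhere; set it to $0$ elsewhere.

To visit $A_j$, the chain must start there or enter it. Hence, for every $\varepsilon>0$,

$$\Pr\Big(\max_{i<n}w(X_i)>\varepsilon\sqrt n\Big)\le\sum_{j:\,n_j>\varepsilon^2n}(a_j+n\phi_j)\le\sum_{j:\,n_j>\varepsilon^2n}\big(2^{-j}+\varepsilon^{-2}2^{1-j}\big)\to0 .\tag{A.8}$$

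On the other hand,

$$n_jK(w\ge\sqrt{n_j})\ge2^j .\tag{A.9}$$

Let $(P_\beta)$ be any $L_2$ differentiable model through $P$; the constant model is one. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Of two fixed distinct points of $S$, let $y(x)$ be the first with $P(x,\{y(x)\})\le1/2$. Writing $h^{(1)}$ for the first coordinate of $h$, define

$$P'_{\beta_0+h}(x,\cdot)=\big(1-\varphi(w(x)h^{(1)})\big)P_{\beta_0+h}(x,\cdot)+\varphi(w(x)h^{(1)})\,\delta_{y(x)} .$$

By (A.8), the two models have the same likelihood ratio at $\beta_0+t_n/\sqrt n$ with probability tending to one. So the new model is LAN with the same score, by Proposition 2.2.

At $h=(2/\sqrt n,0,\dots,0)^{\rm T}$ it satisfies $H_h\ge2-\sqrt2$ on $\{w\ge\sqrt n\}$. By (A.9), $nK[H_h]\to\infty$ along $n=n_j$. This proves (2.5), so (c) fails.

Along the same subsequence, $L_n^\circ\to0$ in probability, whereas $\log L_n$ is asymptotically normal by (2.2) and the central limit theorem for stationary ergodic martingale differences. So (d) fails. For (e), keep these alternatives for $n\in\{n_j\}$ and use the kernel $\delta_{y(x)}$ for all other $n$. Then $L_n^\circ\to0$ in probability along the full sequence, but $L_n$ does not.

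**The construction within GLM series.** Choose $\theta_+,\theta_-$ with $Q_{\ell(\theta_+)}\ne Q_{\ell(\theta_-)}$, and let $2d$ be the $L_2$ distance between their root densities. By the triangle inequality, there is a measurable sign $\epsilon(x)$ such that $Q_{\ell(\theta_{\epsilon(x)})}$ has distance at least $d$ from $Q_{\ell(z_0(x)+z(x)\beta_0)}$. Add the linear predictor $u=\epsilon(x)w(x)(\beta-\beta_0)^{(1)}$, and use the link

$$\ell'(\theta,u)=\ell\big(\theta+\varphi(u)(\theta_+-\theta)+\varphi(-u)(\theta_--\theta)\big).$$

The new series agrees with the old one where $w(x)|h^{(1)}|\le1$. It satisfies $H_h(x)\ge d^2$ where $w(x)h^{(1)}\ge2$. So (A.8) and (A.9) apply as before. ∎

### A.5 Proof of Corollary 2.7

If (2.1) holds, the limit follows from Proposition 2.2 and Lemma A.1(d).

Conversely, let $t_n\to t$ and put $\mathcal I(x)=\overline{\Lambda\Lambda^{\rm T}}(x)$. Let $R_n(x)$ be the left side of (A.7), with $J$ and $K$ replaced by the conditional laws given $X_0=x$. By the chain rule, $R_n(x)\to0$ and $nH_n(x)\to\frac14t^{\rm T}\mathcal I(x)t$ for every $x$. Theorem 2.3 gives $nK[H_n]\to\frac14t^{\rm T}\mathcal It$. Since

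$$R_n\le2nH_n+\tfrac12t_n^{\rm T}\mathcal I(\cdot)t_n,$$

the generalized dominated convergence theorem gives $K[R_n]\to0$. This is (A.7), and (2.1) follows as before. ∎

### A.6 The GPD series of Example 3.3

The process $W_i=\log^+Y_i$ is a Markov chain with asymptotically vanishing drift. We use the Lyapunov functions that are standard for such chains (Lamperti, 1963; Menshikov and Popov, 1995).

Put $v=\pi^2/6$, and let $E$ be standard exponential. Given $W_0=w$, we have $\xi=e^{-w}$ and may write $Y_1=\sigma(e^{\xi E}-1)/\xi$. So $W_1-w$ equals

$$\Delta_w=\max\Big\{-w,\ -\frac{av}{2(1+w)}+(\log E+\gamma_E)+\log\frac{e^{\xi E}-1}{\xi E}\Big\}.$$

The variable $\log E+\gamma_E$ has mean $0$ and variance $v$. The last logarithm lies in $[0,e^{-w}E]$. Therefore $\sup_w\operatorname Ee^{|\Delta_w|/2}<\infty$ and, as $w\to\infty$,

$$w\operatorname E\Delta_w\to-av/2,\qquad\operatorname E\Delta_w^2\to v .$$

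Write $\mathcal AV(w)=\operatorname EV(w+\Delta_w)-V(w)$, and let $V_\kappa(w)=(1+w)^\kappa$ for $\kappa\ge2$. Then $\mathcal AV_\kappa$ is locally bounded, and Taylor's formula gives

$$\mathcal AV_\kappa(w)=\tfrac v2\,\kappa\,\big(\kappa-1-a+o(1)\big)(1+w)^{\kappa-2}.\tag{A.10}$$

**Claim 1.** The transition densities of $(Y_i)$ are positive on $(0,\infty)$. The sets $\{W\le R\}$ are small, because $(\sigma,\xi)$ stays in a compact subset of $(0,\infty)^2$ on them. By (A.10), $\mathcal AV_2(w)\to v(1-a)<0$. Foster's criterion (Meyn and Tweedie, 2009, Thm. 11.3.4) gives positive Harris recurrence. The stationary law $K$ charges every open interval in $(0,\infty)$.

**Claim 2.** Fix $\kappa\in(2,1+a)$. By (A.10), $\mathcal AV_\kappa\le C$ for some $C>0$. Given $W_0$, the process $V_\kappa(W_i)+C(n-i)$, $i\le n$, is thus a nonnegative supermartingale. The maximal inequality gives

$$\Pr\Big(\max_{i\le n}W_i>\varepsilon\sqrt n\ \Big|\ W_0\Big)\le\frac{V_\kappa(W_0)+Cn}{(\varepsilon\sqrt n)^\kappa}\to0 .$$

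Hence $\max_{i\le n}W_i=o_P(\sqrt n)$.

For fixed scale, the GPD is continuously $L_2$ differentiable in $\theta=\log\xi$, with Fisher information (PRK, Ex. 3.3)

$$\iota(\theta)=\frac{2\xi^2}{(1+\xi)(1+2\xi)}\le2e^{2\theta}.$$

So its root density moves with speed at most $e^\theta$. With $z=(1,w,w^2)^{\rm T}$, the matrix $\mathcal I=K[\iota(-w)zz^{\rm T}]$ is finite and positive definite.

Define an auxiliary model that uses $P_{\beta_0+h}$ where $|h|(1+w)\le1/2$, and $P$ elsewhere. On the first set $|h^{\rm T}z|\le(1+w)/2$, so the predictor stays below $(1-w)/2$ on the segment from $\beta_0$ to $\beta_0+h$. The auxiliary model therefore satisfies

$$H_h\le|h|^2(1+w)^4e^{1-w}\le C|h|^2$$

uniformly in $w$. By the chain rule and dominated convergence, it is $L_2$ differentiable with the chain rule score, and hence LAN. Since $\max_{i\le n}W_i=o_P(\sqrt n)$, its likelihood ratio at $\beta_0+t_n/\sqrt n$ equals that of the original model with probability tending to one.

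**Claim 3.** Put $\kappa=b+2>1+a$. By (A.10), there is $w_0$ with $\mathcal AV_\kappa>0$ on $[w_0,\infty)$. The function $V=\max(V_\kappa,V_\kappa(w_0))$ then satisfies $\mathcal AV\ge0$ everywhere and $\mathcal AV>0$ on $[w_0,\infty)$.

Let $\omega$ be smooth and nondecreasing, with $\omega(u)=u$ for $u\le1$ and $\omega$ constant for $u\ge2$. Put $G_R=R^\kappa\omega(V/R^\kappa)$. This function is bounded, so $K[\mathcal AG_R]=0$. We estimate $\mathcal AG_R$ for large $R$.

- Since $G_R=V$ on $[0,R-1]$ and $0\le G_R\le CV$, the exponential moment of $\Delta_w$ gives $\sup_{w\le R/2}|\mathcal AG_R-\mathcal AV|\to0$.
- We have $G_R\ge\tilde G_R:=R^\kappa\omega(V_\kappa/R^\kappa)$, with equality for $w>R/2$. Moreover $|\tilde G_R'|\le CR^{\kappa-1}$ and $|\tilde G_R''|\le CR^{\kappa-2}$ everywhere. As $\operatorname E\Delta_w=O(1/w)$, Taylor's formula gives $\mathcal AG_R\ge-C'R^{b}$ for $w>R/2$.

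Combining the two estimates yields

$$C'R^bK(W>R/2)\ge K\big[\mathcal AV\,\mathbf 1_{\{W\le R/2\}}\big]-o(1).$$

The right side is eventually bounded away from zero. Thus $K(W>R)\ge cR^{-b}$ for some $c>0$ and all large $R$.

Finally, let $h=(0,0,u)^{\rm T}$ and $w>1/u$. The alternative shape is at least $1$, the null shape is at most $e^{-1/u}$, and the scales agree. The probability $(1+\xi)^{-1/\xi}$ of exceeding $\sigma$ is at least $1/2$ in the first case. In the second it tends to $e^{-1}$ as $u\to0$, uniformly in $w>1/u$. So for small $u$, the function $H_h$ is bounded below by a positive constant on $\{W>1/u\}$. This gives $K[H_h]\ge c_bu^b$. ∎
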